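# HOW MANY POINTS DOES THE FIBERED BARCODE NEED ABOVE A FIXED SCALE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Subsampling guarantees for persistent homology usually pass through the Hausdorff distance, and call for about $\epsilon^{-d}$ points to reach accuracy $\epsilon$ in $\mathbb R^d$. We ask how many points are needed if the fibered barcode is only required above a fixed scale. In degree one, the worst-case answer is $\Theta(\epsilon^{-(d+1)/2})$, and it is $\Theta(\epsilon^{-(d-1)/2})$ for the ordinary Rips barcode. In every fixed degree $k$ and all large dimensions, $O(\epsilon^{-(1-\gamma_k)d})$ points suffice for some $\gamma_k>0$, but $\gamma_k$ cannot exceed $2^{-\lceil k/2\rceil}$. No regularity of the dataset or of the filtering function is assumed.

## 1 INTRODUCTION

Persistent homology describes the shape of a point cloud across scales. When the points carry a real-valued function, scale and function value together define a bifiltration. The fibered barcode ([4], [12]) records its barcode along every line of positive slope.

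Since these barcodes are expensive to compute, one often replaces the dataset by a subsample. The guarantees of Chazal et al. [6] for one parameter, and of Nandakumar [15] for the fibered barcode, come from Hausdorff stability [5]. So do the recent linear-time barcode approximations of Kolbe and Mayr [11]. For data filling a region of $\mathbb R^d$, any such guarantee at accuracy $\epsilon$ requires at least a constant times $\epsilon^{-d}$ points.

The experiments in [15] suggest a different target. There, most short intervals are lost under subsampling, and success is judged by the endpoints of a few long intervals, all born at scales above $0.3$. Suppose, then, that we ignore all scales below a fixed $\delta$, but want accuracy $\epsilon\ll\delta$ above it. How many points must we keep?

**Our contributions.** We determine the answer up to constant factors in degrees zero and one, and bound it from both sides in higher degrees (Table 1). For example, loops in three-dimensional data need $\epsilon^{-2}$ points for the fibered barcode and $\epsilon^{-1}$ points for the Rips barcode, in place of $\epsilon^{-3}$. The upper bound in higher degrees rests on a geometric theorem: a bounded set in high dimension has a subset, far smaller than the worst-case size of an $\epsilon$-net, that is $\epsilon$-dense in every low-dimensional projection.

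*Table 1: The exponent $e$ in the worst-case subsample size $\epsilon^{-e}$, for $d\ge2$.*

| Degree | Lower bound | Upper bound |
|---|---|---|
| $0$ | $1$ | $1$ |
| $1$, Rips barcode | $(d-1)/2$ | $(d-1)/2$ |
| $1$ | $(d+1)/2$ | $(d+1)/2$ |
| $k$ fixed, $d$ large | $(1-2^{-\lceil k/2\rceil})d-O(k)$ | $(1-\gamma_k)d$ |
| $k\ge 2\lceil\log_2 d\rceil-1$ | $d-\lceil\log_2d\rceil-5$ | $d$ |

The exponent $(d-1)/2$ is familiar from Dudley's approximation of convex bodies [9]. Arnal, Cohen-Steiner and Divol [1] prove a quadratic improvement on Hausdorff stability at large scales, for Čech diagrams of samples of submanifolds. Stolz [17] proposes landmarks adapted to persistence. Sparse filtrations ([16], [7]), and the lower bounds for them in [13], concern the size of a modified complex. For Rips homology of arbitrary Euclidean data, we know of no earlier subsampling bound that lowers the exponent $d$ by a constant factor.

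We use several existing ideas. Splitting a Rips complex into cliques and studying the edges between them follows Goff [10]. Classifying a pair $(a,b)$ by $a+b$ is modeled on Minty's parametrization of monotone sets [14]. The projection theorem compares incidence counts at two scales, as Cohen, Pohoata and Zakharov [8] do for points and lines in the plane. It selects a scale by an entropy argument like that of [18].

**Outline.** Section 2 sets up the problem. Section 3 presents the algorithms and upper bounds, and Section 4 the lower bounds. The proofs are in the appendices.

## 2 BACKGROUND MATERIAL

Fix $d\ge2$, a scale $\delta\in(0,1/2]$, and a coefficient field. A *dataset* is a finite subset $X$ of the ball of radius $2$ about the origin in $\mathbb R^d$, with an arbitrary function $f:X\to[0,1]$. For $S\subset X$, put $S_s=\{x\in S:f(x)\le s\}$. The complex $\mathrm{Rips}_\alpha(S)$ consists of the subsets of $S$ of diameter at most $\alpha$.

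Throughout, $\epsilon$ is small. Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$, $\delta$ and the degree $k$.

**Definition 2.1.** *Consider the two-parameter module equal to $H_k(\mathrm{Rips}_\alpha(S_s))$ for $\alpha\ge\delta$, and to zero for $\alpha<\delta$. Parametrize each line $L$ of positive slope with a velocity $(v_1,v_2)$ satisfying $\min(v_1,v_2)=1$. Let $\beta^k_L(S)$ be the barcode of the module along $L$. The matching distance above scale $\delta$ is*
$$d_M^k(S,X)=\sup_L d_b\big(\beta^k_L(S),\beta^k_L(X)\big),$$
*where $d_b$ is the bottleneck distance.*

This parametrization absorbs the usual weight of a line. Thus the only change from the usual matching distance is that bars are cut off at scale $\delta$.

**Definition 2.2.** *Let $N_k(\epsilon)$ be the least $N$ such that every dataset $X$ has a subset $S$ with $|S|\le N$ and $d^k_M(S,X)\le\epsilon$. Define $N_k^{\mathrm{Rips}}(\epsilon)$ in the same way, using only datasets with $f\equiv0$.*

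Keeping a minimizer of $f$ in each cube of diameter $\epsilon/2$ gives $N_k(\epsilon)\lesssim\epsilon^{-d}$, by the standard stability argument. Without the cutoff this is optimal already in degree zero, as a grid of spacing $3\epsilon$ shows.

We use the algebraic stability theorem: $\epsilon$-interleaved one-parameter modules of finite-dimensional spaces have barcodes at bottleneck distance at most $\epsilon$ (see [2]). We also use the following lemma.

**Lemma 2.3** ([10, Lemma 3.3]). *Suppose the vertex set of a flag complex is the disjoint union of two cliques $A$ and $B$. In the graph formed by the edges between $A$ and $B$, choose one edge $a_ib_i$ from each component, $1\le i\le q$. Then the cycles $(a_1,a_i,b_i,b_1)$, $2\le i\le q$, form a basis of $H_1$.*

## 3 SUBSAMPLING ALGORITHMS ABOVE A FIXED SCALE

Both algorithms treat one sublevel set at a time. Their outputs must remain valid when further points are added, which leads to the following definition.

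**Definition 3.1.** *An inclusion $Z\subset Y$ is $\epsilon$-tight in degree $k$ if, for all $\alpha\ge\delta$:*

1. *every $k$-cycle of $\mathrm{Rips}_\alpha(Y)$ is homologous in $\mathrm{Rips}_{\alpha+\epsilon}(Y)$ to a cycle of $\mathrm{Rips}_{\alpha+\epsilon}(Z)$;*
2. *every $k$-cycle of $\mathrm{Rips}_\alpha(Z)$ that bounds in $\mathrm{Rips}_\alpha(Y)$ also bounds in $\mathrm{Rips}_{\alpha+\epsilon}(Z)$.*

*A subset $T\subset Y$ is an $\epsilon$-core if $Z\subset Y$ is $\epsilon$-tight whenever $T\subset Z\subset Y$.*

**Proposition 3.2.** *For $0\le i\le\lceil1/\epsilon\rceil$, let $T_i$ be an $\epsilon$-core of $X_{i\epsilon}$ in degree $k$. Then $S=\bigcup_iT_i$ satisfies $d^k_M(S,X)\le2\epsilon$.*

Partition $\mathbb R^d$ into cubes of diameter $\delta/4$, called *cells*, and order them. Only $O(1)$ cells meet the data. For cells $P<Q$, let $e$ be the unit vector from the center of $P$ towards that of $Q$, and partition $e^\perp$ into cubes of diameter $\sqrt{\delta\epsilon}$. The *type* of a pair $(a,b)\in P\times Q$ consists of $P$, $Q$, and the cube containing the projection of $a+b$ to $e^\perp$. The number of types that can occur is $O(\epsilon^{-(d-1)/2})$.

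**Algorithm 1** (Edge subsampling)

*Input:* a finite set $Y$ and an accuracy $\epsilon$.

1. In each cell $P$ meeting $Y$, choose a point $r_P\in Y\cap P$.
2. For each type occurring in $Y$, choose a shortest pair $(a',b')$ of that type. For every pair $(a,b)$ of that type, put $\varphi[a,b]=[r_P,a']+[a',b']+[b',r_Q]$, where $[x,x]=0$.
3. Put $\varphi=0$ on edges inside a cell, and extend $\varphi$ linearly to oriented $1$-chains.
4. Scan the triangles $\tau\subset Y$ in order of increasing diameter. Keep $\tau$ if $\varphi(\partial\tau)$ is not in the span of the corresponding chains of the triangles already kept.

*Output:* the points $r_P$, the chosen pairs, and the vertices of the kept triangles.

**Theorem 3.3.** *Algorithm 1 returns an $\epsilon$-core in degree one with $O(\epsilon^{-(d-1)/2})$ points. Moreover,*
$$N_0(\epsilon)\lesssim\epsilon^{-1},\qquad N_1^{\mathrm{Rips}}(\epsilon)\lesssim\epsilon^{-(d-1)/2},\qquad N_1(\epsilon)\lesssim\epsilon^{-(d+1)/2}.$$

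In degree $k$, we will see that it suffices to replace each point while nearly preserving its distances to any $k+1$ others. After lifting to a paraboloid, this becomes a problem about linear maps. Below, $\|M\|$ is the operator norm.

**Algorithm 2** (Projection subsampling)

*Input:* a finite set $P\subset[0,1)^D$, an integer $n$, and an accuracy $\epsilon$.

1. Choose an $\epsilon/3$-net $P_0$ of $P$, and an $\epsilon/(3\sqrt D)$-net $\mathcal M$ of the $n\times D$ matrices with $\|M\|\le1$.
2. Say that $t\in P_0$ *serves* $(p,M)\in P_0\times\mathcal M$ if $|M(t-p)|\le\epsilon/3$.
3. Until every pair is served, choose a point of $P_0$ serving the most unserved pairs.

*Output:* the set $T$ of chosen points.

**Theorem 3.4.** *For each $n$ there are $c_n>0$ and $D_n$ such that, for $D\ge D_n$, Algorithm 2 returns $O_{n,D}(\epsilon^{-(1-c_n)D}\log(1/\epsilon))$ points. For every $p\in P$ and every $n\times D$ matrix with $\|M\|\le1$, some $t\in T$ satisfies $|M(t-p)|\le\epsilon$.*

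**Theorem 3.5.** *For each $k$ there are $\gamma_k>0$ and $d_k$, depending only on $k$, such that $N_k(\epsilon)\lesssim\epsilon^{-(1-\gamma_k)d}$ whenever $d\ge d_k$.*

## 4 EXTREMAL DATASETS

Theorem 3.3 approximates all bars above scale $\delta$. One might hope that fewer points suffice for the long bars alone. The next example rules this out: on each of many lines, the death of one long bar depends on an entire layer of points.

**Example 4.1.** *Let $h=3\sqrt\epsilon$. List the points of $h\mathbb Z^{d-1}\cap[0,1/(100\sqrt d)]^{d-1}$ in snake order as $x_1,\dots,x_n$, so that consecutive points are at distance $h$ and the first coordinate never decreases. Put $x_0=x_1-0.4e_1$ and $x_{n+1}=x_n+0.4e_1$. The points with $f=0$ are*
$$a_l=(x_l,0)\quad(0\le l\le n+1),\qquad b^-=(x_0,0.95),\qquad b^+=(x_{n+1},0.95).$$
*For $1\le i\le1/(200\epsilon)$, put $\alpha_i=1.01-2i\epsilon$ and $s_i=\frac12+2i\epsilon$. Layer $i$ consists of points $b_{i,0},\dots,b_{i,n}$ with $f=s_i$. The point $b_{i,l}$ lies vertically above the midpoint of $a_l$ and $a_{l+1}$, at distance $\alpha_i$ from both. Let $L_i$ be the line of slope one through $(\alpha_i,s_i)$, parametrized by $\alpha$.*

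**Theorem 4.2.** *In Example 4.1, $\beta^1_{L_i}(X)$ contains the bar $[0.95,\alpha_i)$, whose length is at least $0.05$. If $\beta^1_{L_i}(S)$ has a bar with endpoints within $\epsilon$ of these, then $S$ contains all of layer $i$. All three bounds in Theorem 3.3 are sharp up to constant factors.*

In higher degrees we join several independent families of loops. Each family reads one more digit of the position of a point, and halves the remaining saving in the exponent.

**Theorem 4.3.** *If $1\le j\le\lceil k/2\rceil$ and $d\ge j+5$, then*
$$N_k(\epsilon)\gtrsim\epsilon^{-(1-2^{-j})(d-j-4)}.$$

Taking $j=\lceil k/2\rceil$ and $d\to\infty$ shows that $\gamma_k\le2^{-\lceil k/2\rceil}$ in Theorem 3.5. Taking $j=\lceil\log_2d\rceil$ gives the last row of Table 1.

## 5 DISCUSSION AND CONCLUSION

Above a fixed scale, the cost of subsampling depends on the homological degree. The exponent is roughly halved in degree one, while nets are close to optimal once the degree exceeds $2\log_2d$.

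The gain in degree one uses Euclidean geometry. In the norm $|x|+|t|$ on $\mathbb R^{d-1}\times\mathbb R$, place two copies of a grid of spacing $3\epsilon$, filling a small cube, at heights $0$ and $1$. Lemma 2.3 gives $\asymp\epsilon^{-(d-1)}$ Rips bars containing $[1,1+3\epsilon)$, and shows that every point is needed to reproduce them.

We have not determined the exact exponents for $k\ge2$. Our proof gives a doubly exponentially small $\gamma_k$ and a correspondingly large $d_k$, and the case $k=2$, $d=3$ remains open. The constants also grow as $\delta$ decreases, and we have not tested the algorithms numerically.

## A PROOFS OF THE UPPER BOUNDS

### A.1 From cores to the matching distance

*Proof of Proposition 3.2.* Since $T_i\subset S_{i\epsilon}\subset X_{i\epsilon}$, each inclusion $S_{i\epsilon}\subset X_{i\epsilon}$ is $\epsilon$-tight. For any $s\ge0$, one of these inclusions occurs at a level in $[s,s+\epsilon]$. Hence the kernel and cokernel of the map from the module of $S$ to that of $X$ are annihilated by the shift $(\epsilon,\epsilon)$.

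On each line we obtain a map $V\to V'$ whose kernel and cokernel are annihilated by the shift $\epsilon$. Given $v'\in V'_\tau$, shift it by $\epsilon$, choose a preimage in $V_{\tau+\epsilon}$, and shift by $\epsilon$ again. The result does not depend on the preimage. This defines a natural map $V'_\tau\to V_{\tau+2\epsilon}$, which forms a $2\epsilon$-interleaving with the shifted map $V\to V'$. Algebraic stability finishes the proof. □

### A.2 Degrees zero and one

**Lemma A.1.** *Let $\alpha\ge\delta$. If $(a,b)$ and $(a',b')$ have the same type and both have length at most $\alpha$, then $\min(|a-b'|,|a'-b|)\le\alpha+\epsilon$.*

*Proof.* Let $\rho=\delta/4$, and let $\ell$ be the distance between the centers of the two cells. If $\ell\le3\rho$, all the distances are at most $\delta$. So assume $\ell>3\rho$, and put
$$v=\tfrac12(b-a+b'-a'),\qquad g=(a'+b')-(a+b).$$
Then $|v|\le\alpha$, $|v-\ell e|\le\rho$ and $|g|\le2\rho$. Since $b'-a=v+g/2$ and $b-a'=v-g/2$, the square of the minimum is
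$$|v|^2-|\langle v,g\rangle|+|g|^2/4.$$
We are done if $|\langle v,g\rangle|\ge|g|^2/4$. Otherwise
$$\ell|\langle e,g\rangle|\le|g|^2/4+\rho|g|\le\tfrac32\rho|g|,$$
so $|\langle e,g\rangle|\le|g|/2$. The types agree, so the component of $g$ in $e^\perp$ has length at most $\sqrt{\delta\epsilon}$. Thus $|g|^2\le\frac43\delta\epsilon$, and the squared minimum is at most $\alpha^2+\delta\epsilon/3\le(\alpha+\epsilon)^2$. □

*Proof of Theorem 3.3.* Let $T$ be the output. The chain $\varphi[a,b]$ depends only on the type of $(a,b)$, so the rank of $\varphi$ is at most the number of types. This bounds the number of kept triangles, and gives $|T|\lesssim\epsilon^{-(d-1)/2}$.

Let $T\subset Z\subset Y$ and $\alpha\ge\delta$, and write $\sim$ for equality modulo boundaries in $\mathrm{Rips}_{\alpha+\epsilon}(Z)$. Take an edge $(a,b)\in P\times Q$ of $\mathrm{Rips}_\alpha(Z)$. The chosen pair $(a',b')$ of its type also has length at most $\alpha$. By Lemma A.1, the quadrilateral $(a,b,b',a')$ has a diagonal at scale $\alpha+\epsilon$. Using this diagonal, and then triangles inside the cells, we get
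$$[a,b]\sim[a,a']+[a',b']+[b',b]\sim[a,r_P]+\varphi[a,b]-[b,r_Q].$$
The resulting relation also holds when $P=Q$. Summing over a cycle cancels the outer terms, so
$$z\sim\varphi(z)\quad\text{for every $1$-cycle $z$ of }\mathrm{Rips}_\alpha(Z).\tag{1}$$

The cycle $\varphi(z)$ lies in $\mathrm{Rips}_\alpha(T)$. So (1), applied to $Y$ itself, gives condition 1 of Definition 3.1.

For condition 2, suppose $z$ bounds in $\mathrm{Rips}_\alpha(Y)$. By the scanning order, $\varphi(z)$ is a linear combination of chains $\varphi(\partial\tau)$, where $\tau$ is a kept triangle of diameter at most $\alpha$. Such a triangle lies in $Z$, so (1) gives $\varphi(\partial\tau)\sim\partial\tau\sim0$. Hence $z\sim0$, and $T$ is an $\epsilon$-core.

In degree zero, keep one point per occupied cell and a closest pair for every two occupied cells. For $\alpha\ge\delta$, the components are determined by which cells are joined by an edge. These $O(1)$ points therefore form a core.

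The three bounds now follow from Proposition 3.2. When $f\equiv0$, one core serves for all levels. □

### A.3 Higher degrees

**Lemma A.2.** *Let $T\subset Y$. Suppose that whenever $\alpha\ge\delta$ and $x,y_0,\dots,y_k\in Y$ satisfy $|x-y_i|\le\alpha$ for all $i$, some $t\in T$ in the cell of $x$ satisfies $|t-y_i|\le\alpha+\epsilon$ for all $i$. Then $T$ is a $C\epsilon$-core in degree $k$, where $C$ is the number of occupied cells.*

*Proof.* Given $T\subset Z\subset Y$, pass from $Y$ to $Z$ by deleting points one cell at a time. Tightness parameters add under composition, so it suffices to show that each step is $\epsilon$-tight. Write one step as $A'\sqcup B\subset A\sqcup B$, where $A'\subset A$ are the parts in the current cell. Both sets contain $T$.

For a simplex $\tau$ of $\mathrm{Rips}_{\alpha+\epsilon}(B)$, possibly empty, let $A(\tau)$ be the set of points of $A$ within $\alpha+\epsilon$ of every vertex of $\tau$. Let $U$ consist of all these $\tau$, together with the simplices $\sigma\cup\tau$ for which $\sigma\subset A(\tau)$ and $A(\tau)\cap A'\ne\emptyset$. Then $U$ is a subcomplex of $\mathrm{Rips}_{\alpha+\epsilon}(A\sqcup B)$, and it contains $U'=\mathrm{Rips}_{\alpha+\epsilon}(A'\sqcup B)$.

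Filter the relative chains of $(U,U')$ by the number of vertices in $B$. Each graded piece is a sum of shifted relative chain complexes of pairs of nonempty full simplices, on $A(\tau)$ and $A(\tau)\cap A'$. These are acyclic, so $H_*(U')\to H_*(U)$ is an isomorphism.

A simplex of dimension at most $k+1$ that meets $A$ has at most $k+1$ vertices in $B$. By hypothesis, $U$ therefore contains the $(k+1)$-skeleton of $\mathrm{Rips}_\alpha(A\sqcup B)$. Both conditions of Definition 3.1 follow. □

*Proof of Theorem 3.5, assuming Theorem 3.4.* Put $n=k+1$ and $D=d+1$, and lift each point to
$$p(x)=(\tfrac12,\dots,\tfrac12)+\tfrac1{10}(x,|x|^2)\in[0,1)^D.$$
Then $|t-y|^2-|x-y|^2=\langle10(-2y,1),\,p(t)-p(x)\rangle$, and $|10(-2y,1)|\le50$.

Run Algorithm 2 on the lifted points of each cell, with accuracy $\delta\epsilon/(25n)$. Apply its guarantee to the matrix with rows $10(-2y_i,1)/(50n)$. We obtain $t$ with $|t-y_i|^2\le|x-y_i|^2+2\delta\epsilon$ for all $i$, which implies the hypothesis of Lemma A.2. After rescaling $\epsilon$, Proposition 3.2 gives
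$$N_k(\epsilon)\lesssim\epsilon^{-1-(1-c_n)(d+1)}\log(1/\epsilon).$$
Take $\gamma_k=c_n/2$ and $d_k$ sufficiently large. □

## B PROOF OF THE PROJECTION THEOREM

In this appendix, implied constants depend only on $n$ and $D$. A *configuration* is a finitely supported random pair $(p,M)$, where $p\in[0,1)^D$ and $M$ is an $n\times D$ matrix with $\|M\|\le1$. The two may be dependent. For an independent copy $(p',M')$, put
$$I(\epsilon)=\mathbb P\big(|M(p'-p)|\le\epsilon\big).$$

**Proposition B.1.** *For each $n\ge0$ there are $c_n\in(0,1]$ and $D_n$ such that, for $D\ge D_n$, every configuration satisfies $I(\epsilon)\gtrsim\epsilon^{(1-c_n)D}$ for $0<\epsilon\le1$.*

*Proof of Theorem 3.4.* Apply the proposition to the uniform distribution on the unserved pairs. It shows that some point of $P_0$ serves a fraction $\gtrsim\epsilon^{(1-c_n)D}$ of them. There are $\epsilon^{-O(1)}$ pairs initially, which gives the size bound. Replacing an arbitrary $(p,M)$ by a nearest element in each net changes $M(t-p)$ by at most $2\epsilon/3$. □

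For a random vector $v\in\mathbb R^D$ with independent copy $v'$, write $\mathrm{col}_\lambda(v)=\mathbb P(|v-v'|_\infty\le\lambda)$. This is comparable to $\sum_Q\mathbb P(v\in Q)^2$, summed over a grid of cubes of side $\lambda$. By Cauchy–Schwarz, $\mathrm{col}_{\lambda'}(v)\lesssim(\lambda'/\lambda)^D\mathrm{col}_\lambda(v)$ for $\lambda'\ge\lambda$.

We use the following form of the double large sieve [3, Lemma 2.4]. If $0<\lambda\le1$, and $x_i,y_j\in[-1,1]^D$ and $a_i,b_j\in\mathbb C$ are finite families, then
$$\Big|\sum_{i,j}a_ib_je^{2\pi\mathrm i\langle x_i,y_j\rangle/\lambda}\Big|^2\lesssim\lambda^{-D}\sum_{|x_i-x_{i'}|_\infty\le\lambda}|a_ia_{i'}|\sum_{|y_j-y_{j'}|_\infty\le\lambda}|b_jb_{j'}|.\tag{2}$$

*Proof of Proposition B.1.* We induct on $n$, starting from $c_0=1$. For $n\ge1$, put $b=c_{n-1}D$ and $m=\lceil b/3\rceil$. Take $D\ge D_{n-1}$ so large that $m+n<(b-1)/2$ and $2n\le b/12$. Define $K$ by $I(\epsilon)=K\epsilon^D$.

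*Step 1: few incidences force $p$ and $M$ to be spread out.* We claim that for $\epsilon\le\lambda\le1$ and every unit vector $\theta\in\mathbb R^n$,
$$\mathrm{col}_\lambda(p)\lesssim K\lambda^D,\qquad\mathrm{col}_\lambda(M^{\mathsf T}\theta)\lesssim K\lambda^{b-1}.\tag{3}$$
The first bound follows from $\mathrm{col}_{\epsilon/\sqrt D}(p)\le I(\epsilon)$. With $\lambda=1$, it gives $K\gtrsim1$.

For the second, let $\xi=M^{\mathsf T}\theta$. Divide the outcomes into classes according to:

- the grid cube of diameter $\lambda/4$ containing $\xi$, with center $\xi_0$;
- the grid cube of diameter $\epsilon/\lambda$ containing $p$;
- the grid interval of length $\epsilon/4$ containing $\langle\xi_0,p\rangle$.

Each $\xi$-cube gives $O((\lambda/\epsilon)^D\lambda^{-1})$ classes. By Cauchy–Schwarz, two independent outcomes share a class with probability $\gtrsim\mathrm{col}_\lambda(\xi)(\epsilon/\lambda)^D\lambda$. When they do,
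$$|\langle\theta,M(p'-p)\rangle|\le|\langle\xi_0,p'-p\rangle|+|\xi-\xi_0|\,|p'-p|\le\epsilon/2.$$

Now condition on a class, rescale its $p$-cube to the unit cube, and compose $M$ with the projection to $\theta^\perp$. By induction, the component of $M(p'-p)$ in $\theta^\perp$ has length at most $\epsilon/2$ with conditional probability $\gtrsim\lambda^{D-b}$. Hence $K\epsilon^D\gtrsim\mathrm{col}_\lambda(\xi)\,\epsilon^D\lambda^{1-b}$, which proves (3).

*Step 2: Fourier decay.* Let $F(\zeta)=\mathbb E\,e^{2\pi\mathrm i\langle\zeta,M(p'-p)\rangle}$. For $\zeta=\theta/\lambda$ with $\lambda\le1$, apply (2) to the values of $p'$ and $\xi$, absorbing $e^{-2\pi\mathrm i\langle\xi,p\rangle/\lambda}$ into the coefficients. This gives
$$|F(\zeta)|^2\lesssim\lambda^{-D}\,\mathrm{col}_\lambda(p)\,\mathrm{col}_\lambda(\xi).$$
Use (3) when $\lambda\ge\epsilon$, and $\mathrm{col}_\lambda\le\mathrm{col}_\epsilon$ when $\lambda<\epsilon$. Since also $|F|\le1\lesssim K$, for all $\zeta$ we have
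$$|F(\zeta)|\lesssim K(1+|\zeta|)^{-(b-1)/2}(1+\epsilon|\zeta|)^D.\tag{4}$$

*Step 3: comparing two scales.* Let $U$ be an independent random vector with a fixed smooth density supported in the ball of radius $1/2$ in $\mathbb R^n$. Let $g$ be the density of $M(p'-p)+\epsilon U$. The Fourier transform of the density of $U$ decays rapidly, so (4) gives $|\hat g(\zeta)|\lesssim K(1+|\zeta|)^{-(b-1)/2}$.

As $m+n<(b-1)/2$, all derivatives of $g$ of order $m$ are $O(K)$. The Taylor polynomial $G$ of $g$ at $0$, of degree $m-1$, therefore satisfies $|g(z)-G(z)|\lesssim K|z|^m$.

We have $g\ge0$ and $\int_{|z|\le\epsilon/2}g\le I(\epsilon)=K\epsilon^D$. Since $D-n\ge m$, the mean of $|G|$ on this ball is $O(K\epsilon^m)$. By rescaling and equivalence of norms on polynomials, the coefficients of $G$ of degree $i$ are $O(K\epsilon^{m-i})$. Thus $g(z)\lesssim K(\epsilon+|z|)^m$.

For $\epsilon\le w\le1$, it follows that $I(w)\le\int_{|z|\le2w}g\lesssim Kw^{b/3}$. The bound $I(w)\lesssim Kw^{b/3}$ is trivial for $w>1$. So, for every configuration and every $\epsilon\le1$,
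$$I(\epsilon)\gtrsim\epsilon^Dw^{-b/3}I(w)\qquad(w\ge\epsilon).\tag{5}$$

*Step 4: finding a scale with many incidences.* Put $L=\lceil24n/c_{n-1}\rceil$. Since $I$ is monotone, we may assume that $\epsilon=w^L$ with $1/w$ an integer. Let $Q_\ell$ be the grid cube of side $w^\ell$ containing $p$. Let $Y$ be the matrix $M$ with its entries rounded to multiples of $w$.

The entropy of $Y$ is at most $nD\log(1/w)+O(1)$. By the chain rule for mutual information $\mathcal I$, some $0\le\ell<L$ satisfies
$$\mathcal I(Y;Q_{\ell+1}\mid Q_\ell)\le(nD/L)\log(1/w)+O(1).\tag{6}$$
Write $Q=Q_\ell$ and $r=w^\ell$. Conditioning on $Q$ and rescaling it to the unit cube gives a configuration $(\tilde p,M)$, with incidence function $I_Q$. Given $Q$, let $\tilde p'$ be a copy of $\tilde p$ independent of $(\tilde p,M)$.

Multiply the center of the $w$-cube containing $\tilde p$ by $Y$, and round to $w\mathbb Z^n$. Call the result $\sigma$; it takes $O(w^{-n})$ values. Define $\sigma'$ from $\tilde p'$ using the same $Y$. If $\sigma=\sigma'$, then $|M(\tilde p'-\tilde p)|\le Cw$ for a constant $C\ge1$.

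Let $\mu$ and $\mu'$ be the laws of $\sigma$ and $\sigma'$ given $(Q,Y)$. They are the images, under one map, of the laws of $Q_{\ell+1}$ given $(Q,Y)$ and given $Q$. By data processing, the mean relative entropy $\mathbb E\,\mathrm{KL}(\mu\|\mu')$ is at most the left side of (6). Jensen's inequality now gives
$$\sum_Q\mathbb P(Q)I_Q(Cw)\ge\mathbb E\,\mu'(\sigma)\ge\exp\big(-H(\sigma\mid Q,Y)-\mathbb E\,\mathrm{KL}(\mu\|\mu')\big)\gtrsim w^{n+nD/L}.$$

Finally, apply (5) inside each $Q$, noting that $\epsilon/r\le w$. Then use $I_Q\le1$ and Cauchy–Schwarz over the $r^{-D}$ cubes:
$$\begin{aligned}
I(\epsilon)&\ge\sum_Q\mathbb P(Q)^2I_Q(\epsilon/r)\gtrsim(\epsilon/r)^Dw^{-b/3}\sum_Q\mathbb P(Q)^2I_Q(Cw)\\
&\ge\epsilon^Dw^{-b/3}\Big(\sum_Q\mathbb P(Q)I_Q(Cw)\Big)^2\gtrsim\epsilon^Dw^{-b/3+2n+2nD/L}\ge\epsilon^Dw^{-b/6}.
\end{aligned}$$
This proves the proposition with $c_n=c_{n-1}/(6L)$. □

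## C PROOFS OF THE LOWER BOUNDS

### C.1 Degrees zero and one

*Proof of Theorem 4.2.* For $0\le l\le n$ and $l'\notin\{l,l+1\}$, we have
$$\langle x_{l'}-x_l,\,x_{l'}-x_{l+1}\rangle\ge h^2.$$
If all three are grid points, the left side is a positive integer multiple of $h^2$. For $l=0$ and $l=n$, the inequality holds because the first coordinate never decreases. In the remaining case, $x_{l'}$ is at distance at least $0.4$ from two points that are $h$ apart, and $h$ is small. Consequently,
$$|b_{i,l}-a_{l'}|^2=\alpha_i^2+\langle x_{l'}-x_l,x_{l'}-x_{l+1}\rangle>(\alpha_i+2\epsilon)^2.\tag{7}$$

Let $A$ be the set of the points $a_l$, and let $B=X\setminus A$. Both have diameter less than $0.9$, so Lemma 2.3 applies for $\alpha\ge0.9$. The edges $a_0b^-$ and $a_{n+1}b^+$ have length $0.95$. All other distances from $b^\pm$ to $A$ exceed $1.03$.

Follow $L_i$ for $0.9\le\alpha<\alpha_i+2\epsilon$. The points with $f=0$ are present. Layers after $i$ are absent, and layers before $i$ have no edges to $A$. So there are no edges between $A$ and $B$ before $0.95$, and only the two disjoint edges above until $\alpha_i$. From $\alpha_i$ onwards, layer $i$ joins all of $A$ into one component of the bipartite graph. This gives the bar $[0.95,\alpha_i)$.

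Suppose $S$ reproduces this bar. Then its $H_1$ is nonzero at $\alpha=0.975$. So $S$ contains both short edges, and their $4$-cycle spans this group. If $S$ omits some $b_{i,l}$, then by (7) the two edges lie in different components for all $\alpha<\alpha_i+2\epsilon$. The bar then ends at least $2\epsilon$ too late. Hence $S$ contains layer $i$.

There are $\asymp\epsilon^{-1}$ disjoint layers, each with $\asymp\epsilon^{-(d-1)/2}$ points, so $N_1(\epsilon)\gtrsim\epsilon^{-(d+1)/2}$. Keeping only one layer and setting $f\equiv0$ gives $N_1^{\mathrm{Rips}}(\epsilon)\gtrsim\epsilon^{-(d-1)/2}$.

For degree zero, take the points $0$ and $1.01e_1$ with $f=0$, and the points $\alpha_ie_1$ with $f=s_i$. Along $L_i$ there is a finite bar of length more than $0.4$ ending at $\alpha_i$. If $S$ omits $\alpha_ie_1$, none of its bars along $L_i$ ends before $\alpha_i+2\epsilon$. So $N_0(\epsilon)\gtrsim\epsilon^{-1}$. □

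### C.2 Higher degrees

*Proof of Theorem 4.3.* We first build a system of linear tests, then realize the tests as distances, and finally count bars.

*Step 1: tests and apexes.* Put $m=d-j-4$, and let $q$ be a large integer. For $1\le i\le j$, set
$$\nu_i=q^{2^{j-i}},\qquad G_i=(5m)^i\nu_1\cdots\nu_i,\qquad\text{so that }G_i\nu_i=(5m)^iq^{2^j}.$$
A *digit* of level $i$ is a vector in $\{0,\dots,\nu_i-1\}^m$. A *word* is a sequence $u=(u_1,\dots,u_l)$ of digits of levels $1,\dots,l$, where $1\le l\le j$. Put $x(u)=\sum_iu_i/G_i$. For $i\le l$, write
$$G_ix(u)=P_i(u)+u_i+\theta_i(u),$$
where $P_i(u)\in\mathbb Z^m$ collects the earlier digits and $\theta_i(u)$ the later ones. Both $|x(u)|$ and $|\theta_i(u)|$ are at most $\sqrt m/(5m-1)\le1/4$. Define the nonnegative numbers
$$s_i(u)=|u_i|^2+2\langle P_i(u),u_i\rangle\in\mathbb Z,\qquad h_i(u)=|u_i|^2+2\langle\theta_i(u),u_i\rangle.$$
Choose an integer $C=C(m,j)$ such that $R=Cq^{2^j}$ bounds all $s_i(u)$, all $h_i(u)+1$, and $2G_i|y|$ for every digit $y$ of level $i$.

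An *apex* $w$ consists of a word $u$ and numbers $H_1,\dots,H_j$. There are two kinds.

- Each word of length $j$ has a *main* apex, with $H_i=h_i(u)$ for all $i$.
- Each word, of any length $l$, has an *auxiliary* apex, with $H_i=h_i(u)$ for $i<l$, $H_l=h_l(u)+1$, and $H_i=-R$ for $i>l$.

A *test* of level $i$ is a pair $(y,s)$, where $y$ is a digit of level $i$ and $s\in\{0,\dots,R\}$. The *score* of $w$ on this test is $\Delta=H_i-2G_i\langle x(u),y\rangle+s$. Thus $|\Delta|\le3R$, and $\Delta\le0$ if $i$ exceeds the length of $u$. For the other $i$,
$$\Delta=|u_i-y|^2+2\langle\theta_i(u),u_i-y\rangle+\big(s-|y|^2-2\langle P_i(u),y\rangle\big)+\big(H_i-h_i(u)\big).\tag{8}$$

A *tuple* $t$ consists of one test $(y_i,s_i)$ of each level. Write $y=(y_1,\dots,y_j)$. Call $t$ *exact* if $s_i=s_i(y)$ for all $i$. Otherwise, let $l$ be the first level with $s_l\ne s_l(y)$. Call $t$ *low* if $s_l<s_l(y)$, and *high* if $s_l>s_l(y)$. We claim:

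(a) On a low tuple, some apex has all scores at most $0$.

(b) On an exact tuple, the main apex of $y$ has all scores $0$, and every other apex has some score at least $1/2$.

(c) On a high tuple, every apex has some score at least $1/2$.

By (8), the auxiliary apex of $(y_1,\dots,y_l)$ proves (a). The first part of (b) is also immediate from (8).

For the rest, set $l=j$ if $t$ is exact, and take an apex whose word $u$ has length $l'$. Suppose $u$ first differs from $y$ at a level $i\le\min(l,l')$. Then $P_i(u)=P_i(y)$, and (8) gives
$$\Delta\ge|u_i-y_i|^2-\tfrac12|u_i-y_i|\ge\tfrac12.$$
If there is no such level, the score at $i=\min(l,l')$ is $(s_i-s_i(y))+(H_i-h_i(u))$. This is at least $1$, unless $t$ is exact and the apex is the main apex of $y$.

*Step 2: the dataset.* Put $\kappa=1/(100j)$ and $\eta=\kappa/(10R)$. Choose an injection $\ell:\{0,\dots,R\}\to\mathbb Z^2$ with $|\ell(s)|^2\le2R$. We work in $\mathbb R^d=\mathbb R^m\times\mathbb R^2\times\mathbb R^j\times\mathbb R\times\mathbb R$. Represent each test of level $i$ by a pair of points, and each apex by one point:
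$$b^\pm=\big(\eta G_iy,\ \sqrt\eta\,\ell(s),\ \pm\tfrac12e_i,\ \rho,\ 0\big),\qquad w=\big(x(u),\ 0,\ (\kappa+\eta H_i)_{i\le j},\ 0,\ \rho'\big).$$
Here $\rho,\rho'>0$ are chosen so that $|b^\pm|^2=0.3+\eta s$ and $|w|^2=0.7-\kappa$. Then $\rho^2\in[0.047,0.051]$ and $\rho'^2\in[0.62,0.7]$. For each level, add a *base pair* $(0,0,\pm\frac12e_i,0.2,0)$.

Let $r=k-(2j-1)\ge0$. If $r>0$, add $2r$ equally spaced points on a circle about the origin in the $\mathbb R^2$ factor. Choose its radius in $(0.5,0.52]$, depending only on $r$, so that only antipodal points are more than $1$ apart. Put $f=1$ on the apexes and $f=0$ on all other points.

For an apex and a test of level $i$, direct calculation gives
$$|w-b^-|^2=1+\eta\Delta,\qquad|w-b^+|^2=1+\eta\Delta-2(\kappa+\eta H_i)<1.$$
The two points of a test pair or base pair are at distance $1$. Points of opposite signs from different pairs of one level have squared distance at least $1+c\eta$, where $c=\kappa/(10C)$ and $q$ is large. Indeed, different values of $s$ contribute at least $\eta$. Different digits contribute at least $(\eta G_i)^2\ge c\eta$. The base pair differs from the others by a constant in the $\rho$ coordinate.

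Apart from the antipodal pairs, all remaining distances are at most $1$. For example, the squared distance from an apex is at most $0.99+0.1\kappa$ to a base point, and at most $0.7+0.52^2$ to a circle point.

Put $\epsilon=c\eta/10$ and $J=[1,1+3\epsilon]$. Then $\alpha^2<1+c\eta<1+\eta/2$ on $J$. For large $q$, the antipodal pairs are also non-adjacent throughout $J$.

*Step 3: homology.* For $\alpha\in J$, the complex $\mathrm{Rips}_\alpha(X_0)$ does not depend on $\alpha$. It is the join of $r$ copies of $S^0$ and one factor for each level. Each level factor consists of two simplices connected by a matching. Its reduced homology lies in degree one, with one basis cycle for each test, passing through that test pair and the base pair. By the Künneth formula, the reduced homology of the join lies in degree $2j-1+r=k$, with a basis $z_t$ indexed by the tuples.

Say that an apex *fills* $t$ at scale $\alpha$ if it is adjacent to all the test points of $t$. We claim that for any set $W$ of apexes and any $\alpha\in J$,
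$$H_k(\mathrm{Rips}_\alpha(X_0\cup W))\ \text{ has basis }\ \{z_t:\text{no apex of $W$ fills $t$}\}.\tag{9}$$

The apexes form a clique. For $\omega\subset W$, the points of $X_0$ adjacent to all of $\omega$ span a join of the same form, since only test points $b^-$ can be missing. Its reduced homology has as a basis the $z_t$ filled by every member of $\omega$.

Now filter the augmented chain complex by the number of apexes in a simplex. The first page of the spectral sequence has a single row. This row is the direct sum, over $t$, of the augmented chain complex of the full simplex on the apexes of $W$ that fill $t$. Such a summand is acyclic unless there are no such apexes, in which case it contributes $z_t$. This proves (9).

*Step 4: every main apex is needed.* Suppose $d^k_M(S,X)\le\epsilon$, and parametrize lines of slope one by $\alpha$. On such a line, the number of bars of either barcode that contain $J$ is at most the number of bars of the other that contain the midpoint of $J$.

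On the line through $(1,1/2)$, no apex is present over $J$, and $X$ has one bar containing $J$ for each tuple. The complex on $S_0$ is a join of induced subcomplexes of the factors. Its $H_k$ is the tensor product of the groups $H_1$ of the level factors and $\tilde H_0$ of the others. Omitting any point of $X_0$ lowers the dimension of this product. Hence $X_0\subset S$.

On the line through $(1,1)$, all apexes are present over $J$. By (a)–(c) and (9), the number of bars of $X$ containing the midpoint of $J$ equals the number of high tuples. Suppose $S$ omits the main apex of $y$. Then the high tuples and the exact tuple of $y$ are all unfilled in $S$ throughout $J$. By (9), $S$ has more bars containing $J$ than there are high tuples, which is a contradiction.

So $S$ contains all $(\nu_1\cdots\nu_j)^m=q^{(2^j-1)m}$ main apexes, and these are distinct points by (b). Since $\epsilon$ is a constant multiple of $q^{-2^j}$, this number is $\asymp\epsilon^{-(1-2^{-j})m}$. Monotonicity of $N_k$ extends the bound to all small $\epsilon$. □
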